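# When No Candidate Is Available: The Price of Auditing Exposure in Network Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a physical exposure cannot be recovered from a network experiment when the mechanism producing that exposure is unknown. Existing exposure audits resolve this by testing a list of mechanisms assumed to contain the truth or a certified approximation to it. We determine what audits can achieve with no list. Let $\sigma$ and $\rho$ be the worst-case errors of the Horvitz–Thompson estimator and of the best bounded-weight estimator, both computed with the mechanism known. Under outcome sufficiency, invariant probes and overlap, the minimax precision from $T$ labels with error rates at most $\eta$ is of order

$$N^{-1/2}+\min\{\sigma,\ \rho+N^{-1/4}\},\qquad N=T(1-2\eta)^2 .$$

One nonadaptive, polynomial-time audit attains this rate with a finite-sample confidence interval. It uses no network, dependency graph, exposure probabilities or exact sensor calibration. The matching lower bound covers all adaptive audits. It reveals a plateau: raising $N$ from $\sigma^{-2}$ to $\sigma^{-4}$ gains only a constant factor. With $n$ units, order $n^2$ exact labels are necessary and sufficient to compete with every estimator that knows the mechanism.

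## 1 Introduction

A platform randomizes which accounts send a health message and wants to know whether receiving it helps. Receipt depends on resharing and ranking rules that the analyst does not know. Anonymous (2026) show that assignments and outcomes then leave even the sign of the effect undetermined. They propose *bridge probes*, each of which sets an assignment and records whether one unit is exposed.

Their audit uses these labels to eliminate mechanisms from a supplied list. Its coverage depends on a correct or certifiably close candidate, on that candidate's exposure probabilities, and on a dependency graph. Their Example A.1 shows that a wrong list can survive indefinitely while the report misses the effect. Yet an analyst turns to auditing because this structural knowledge is missing. We therefore ask how much precision $T$ labels buy when the mechanism may be any function of the assignment.

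Learning that function is out of reach, since its table has $n2^n$ entries under binary assignments. The error bar poses a second difficulty. Exposures may be arbitrarily dependent, and outcomes are observed under only one assignment. Nevertheless, the question has a sharp answer, which we give in three parts.

- **Honest inference without candidates.** For a width of order $\sigma+\varepsilon$, order $\varepsilon^{-2}$ labels suffice. For a width of order $\rho+\varepsilon$, order $\varepsilon^{-4}$ suffice. Neither count depends on the population size or the complexity of the mechanism, and the audit need not know $\sigma$ or $\rho$ (Theorem 5.1).
- **A sharp price.** Both exponents and the dependence on sensor noise are optimal, with no logarithmic gap (Theorem 5.2).
- **The value of the mechanism.** Order $n^2$ exact labels replace full knowledge of the mechanism, even against nonlinear estimators and without overlap. Fewer do not (Theorem 5.3).

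## 2 Related Work

**Exposure audits.** The physical-exposure target and the probe model come from Anonymous (2026). Their cost bounds match for supplied ordered targets with feasible cuts. Schröder et al. (2026) bound effects under a misspecified mapping, without new measurements. Our bounds concern unrestricted mechanisms and account for audit error and randomization error together.

**Known mechanisms.** Aronow & Samii (2017) develop inverse-probability inference for a supplied mapping. Kandiros et al. (2026) and Karwa & Airoldi (2026) study minimax risk when the interference structure is known. The closest algorithmic work is Chen et al. (2020). They use a Grothendieck relaxation to compute near-optimal weights from a number of complete sampling patterns polynomial in $n$. Brown-Cohen (2021) gives faster algorithms based on online optimization. Our $\rho$ is a bounded-weight version of their benchmark. We charge for each noisy entry of a pattern and require a confidence interval. Abadie et al. (2024) estimate latent propensities from a fully observed assignment matrix under a factor model, which we do not assume.

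**Borrowed tools.** We use randomized truncation (Rhee & Glynn, 2015), the exchangeability behind Monte Carlo tests (Dwass, 1957), cycle counts as spectral statistics (Chung et al., 1989; Kong & Valiant, 2017), and sampling of the cut norm (Alon et al., 2003; Rudelson & Vershynin, 2007). Our game between weights and cuts is in the style of Trevisan et al. (2009) and uses the log-determinant learner of Christiano (2014). The passage from a regret bound to a martingale inequality follows Rakhlin & Sridharan (2017). The fourth-power lower bound embeds the coin-mixture problem of Lee & Valiant (2021) in an experiment that is easy for the oracle.

## 3 Causal Model and Oracle Benchmarks

### 3.1 Exposure and target

The assignment $Z$ is drawn from a design $p$ on a finite set, and the analyst can sample from $p$. A *mechanism* is any fixed array $E_i(z)\in\{0,1\}$, $i\in[n]$.

**Assumption 3.1 (Outcome sufficiency).** *There is a fixed table $y=(y_i(e))\in[-1,1]^{2n}$ with $Y_i^{\rm obs}=y_i(E_i(Z))$.*

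The target is $\tau=n^{-1}\sum_i\{y_i(1)-y_i(0)\}$.

### 3.2 Bridge information

**Assumption 3.2 (Invariant probes with bounded noise).** *A probe $(i,z)$ returns $E_i(z)$, flipped with a fixed probability $\eta_{iz}\le\eta<1/2$, independently across calls. Only $\eta$ is known.*

An *audit* sees $(Z,Y^{\rm obs})$ and makes at most $T$ probes, possibly adaptively and at random. We assume throughout that the effective budget $N=T(1-2\eta)^2$ is at least one.

**Assumption 3.3 (Overlap).** *For a known $B\ge4$, every probability $\pi_{ie}=\mathbb P\{E_i(Z)=e\}$ is at least $1/B$.*

No condition is placed on the joint law of the exposures.

### 3.3 What an oracle could achieve

For weights $w_i(z)$, define

$$R(w)=\max_y\Big[\mathbb E\Big\{n^{-1}\sum_iw_i(Z)Y_i^{\rm obs}-\tau\Big\}^2\Big]^{1/2}.$$

The Horvitz–Thompson weights are $w_i^{\rm HT}(z)=E_i(z)/\pi_{i1}-\{1-E_i(z)\}/\pi_{i0}$. Our benchmarks are

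$$\sigma(E)=R(w^{\rm HT}),\qquad \rho(E)=\min_{|w_i(z)|\le B}R(w).$$

Under overlap, $n^{-1/2}\le\rho(E)\le\sigma(E)$. For the first inequality, fill the table with independent signs and note that $n$ of them go unobserved.

If the exposures have a dependency graph with chromatic number $\chi$, summing standard deviations over color classes gives $\sigma(E)\le B\sqrt{\chi/n}$. This is the order of the band that Anonymous (2026) attach to the true candidate. The benchmark $\rho(E)$ can be far smaller than $\sigma(E)$, because general weights can undo an imbalance specific to the realized assignment.

## 4 Candidate-Free Bridge Auditing

The audit treats the two arms separately. Fix $e$ and write

$$a(i,z)=\mathbf 1\{E_i(z)=e\},\qquad y_i=y_i(e),\qquad \pi_i=\pi_{ie},\qquad X(i,z)=\frac{a(i,z)}{\pi_i}-1 .$$

We construct two intervals for $\mu=n^{-1}\sum_iy_i$. For a level $\alpha$, put $\beta=\alpha/20$, $m=\lceil1/\beta\rceil$ and $k=\lfloor c_\star\sqrt N\rfloor$. The small constant $c_\star$, and the large constant $C_\star$ used below, depend only on $(\alpha,B)$.

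**Unbiased reads.** Lemma A.1 turns labels into unbiased estimates $\tilde a(i,z)$ of $a(i,z)$ and $\tilde G(i)$ of $1/\pi_i$. Hence $\tilde X(i,z)=\tilde a(i,z)\tilde G(i)-1$ is unbiased for $X(i,z)$. Every occurrence of a read uses fresh randomness. A *panel* consists of $k$ independent uniform units $I_u$ and $k$ independent assignments $W_v\sim p$.

**The ghost interval.** Draw ghost assignments $Z_1,\dots,Z_m$ from $p$. No outcomes are measured under them. With $I$ uniform on $[n]$, let $\hat\mu^{\rm gh}$ and $\hat H_j$ be averages of $k^2$ independent copies of, respectively,

$$\tilde a(I,Z)\tilde G(I)Y_I^{\rm obs}\qquad\text{and}\qquad\tilde X(I,Z_j)\,\tilde a(I,Z)\tilde G(I)Y_I^{\rm obs}.$$

On a panel, read $\tilde X_{uv}=\tilde X(I_u,W_v)$ once per cell and compute the four-cycle average

$$\hat\kappa=\frac1{k^2(k-1)^2}\sum_{u\ne u'}\sum_{v\ne v'}\tilde X_{uv}\tilde X_{uv'}\tilde X_{u'v}\tilde X_{u'v'} .$$

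The interval has center $\hat\mu^{\rm gh}$ and radius

$$r^{\rm gh}=\max_j|\hat H_j|+\sqrt{2m\hat\kappa_+/\beta}+C_\star/k. \tag{1}$$

Each $\hat H_j$ estimates the error that another randomization would have produced on the weighted observed outcomes. The second term pays for using those outcomes in place of the true table.

**The balancing interval.** Draw a new panel, placing the realized $Z$ in a uniformly random column $J$. Let $\mathcal K$ be the set of $2k\times2k$ positive semidefinite matrices with unit diagonal. For a $k\times k$ matrix $F$, write

$$F\bullet\Gamma=\sum_{u,v}F_{uv}\Gamma_{u,k+v},\qquad\|F\|_*=k^{-2}\max_{\Gamma\in\mathcal K}F\bullet\Gamma .$$

For $l=1,\dots,k^2$:

1. Let $\Gamma_l$ maximize $\sum_{h<l}F_h\bullet\Gamma+\sqrt k\,\log\det(\mathrm{Id}+\Gamma)$ over $\mathcal K$.
2. Set $V_l(u,v)=B\,\mathrm{sign}\{(\Gamma_l)_{u,k+v}\}$ for all $u,v$.
3. Draw a uniform cell $(u,v)$. Let $F_l$ equal $1-V_l(u,v)\,\tilde a(I_u,W_v)$ in that cell and zero elsewhere.

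Put $\bar V=k^{-2}\sum_lV_l$ and $\hat D=\sum_lF_l$. The center and radius are

$$\hat\mu^{\rm bal}=\frac1k\sum_u\bar V(u,J)\,\tilde a(I_u,Z)\,Y_{I_u}^{\rm obs},\qquad r^{\rm bal}=\frac{\|\hat D\|_*}{\beta}+\frac{C_\star}{\sqrt k}. \tag{2}$$

Step 1 searches for an imbalance and step 2 responds to it. Because exposures are nonnegative, that response is optimal whatever their values. The panel therefore never has to be decoded, which would cost a logarithmic factor under noise.

**Reporting.** Intersect the two intervals for each arm. Report the set $\mathcal C$ of differences between a point of the arm-1 interval and a point of the arm-0 interval. All probe locations and repetition counts can be drawn before any label is seen. If this plan exceeds $T$ probes, or if $k<2$, report $[-2,2]$.

## 5 Honest Inference and Audit Complexity

The results are stated in terms of

$$\psi(N,\sigma,\rho)=N^{-1/2}+\min\{\sigma,\ \rho+N^{-1/4}\}.$$

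Appendices B–D contain the proofs.

### 5.1 What labels can deliver

**Theorem 5.1 (Candidate-free inference).** *Fix $\alpha\in(0,1/10]$ and $B\ge4$. There is $C=C(\alpha,B)$ such that, for every $n$, design, mechanism, outcome table and sensor satisfying Assumptions 3.1–3.3, the audit of Section 4 uses at most $T$ probes and*

$$\mathbb P\big\{\tau\in\mathcal C\ \text{ and }\ \mathrm{width}(\mathcal C)\le C\,\psi(N,\sigma(E),\rho(E))\big\}\ge1-\alpha .$$

*Given draws from the design, its running time is polynomial in $T$.*

Estimating a single proportion to accuracy $\varepsilon$ already takes order $\varepsilon^{-2}$ labels. A budget of the same order matches the Horvitz–Thompson oracle to that accuracy and also certifies the result under unknown dependence.

### 5.2 What no audit can improve

**Theorem 5.2 (Matching lower bound).** *There are universal constants $c,C_0>0$ with the following property. Let $p$ be uniform on $\{0,1\}^n$, let every $\eta_{iz}$ equal the known value $\eta$, and let $C_0n^{-1/2}\le\rho\le\sigma\le1$. For every audit with output $\hat\tau$, there are an outcome table and a mechanism with all $\pi_{ie}\ge1/4$, $\sigma(E)\le\sigma$ and $\rho(E)\le\rho$ such that*

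$$\mathbb P\{|\hat\tau-\tau|\ge c\,\psi(N,\sigma,\rho)\}\ge1/6 .$$

The bound applies to point estimates, and to analysts who know $\sigma$ and $\rho$. Coverage and adaptation in Theorem 5.1 thus cost only constants. The two theorems give four regimes.

| Effective budget | Order of minimax precision |
|---|---|
| $N\le\sigma^{-2}$ | $N^{-1/2}$ |
| $\sigma^{-2}\le N\le\sigma^{-4}$ | $\sigma$ |
| $\sigma^{-4}\le N\le\rho^{-4}$ | $N^{-1/4}$ |
| $N\ge\rho^{-4}$ | $\rho$ |

The plateau arises when each assignment tilts exposure by a small amount $\gamma$ toward one of two hidden types of unit. The oracle knows the realized tilt and removes it. The auditor must infer it from the types of the unexposed units. A label depends on a unit's type only at order $\gamma$, and the tilt changes the mix of types only at order $\gamma$. Each label therefore carries information of order $\gamma^4$.

### 5.3 How many labels is the mechanism worth?

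We now drop overlap and allow the oracle any estimator. Let $r_\alpha(E)$ be the infimum of the $r$ for which some estimator $\phi(Z,Y^{\rm obs})$, chosen with knowledge of $E$, satisfies $\mathbb P(|\phi-\tau|>r)\le\alpha$ for every table.

**Theorem 5.3 (Quadratic price of the mechanism).** *Let $n\ge16$ and $\alpha,\delta\in(0,1/2)$, and suppose Assumptions 3.1 and 3.2 hold.*

*(a) With exact labels, one audit with $O(n^2/\delta^2+n\log(1/\delta)/\delta^2)$ probes has the following guarantee for every design, mechanism and table. With probability at least $1-\alpha-3\delta$, its interval covers $\tau$ and has radius at most*

$$r_\alpha(E)+\sqrt{2/(n\delta)}\ \le\ (1+6\delta^{-1/2})\,r_\alpha(E).$$

*(b) Under the design and channel of Theorem 5.2, suppose an audit has error at most $K\,r_\alpha(E)$ with probability above $5/6$ for every mechanism and table. Then $N\ge c'\alpha^2n^2/K^4$ for a universal $c'>0$.*

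By comparison, Theorems 5.1 and 5.2 show that $N\asymp n$ is necessary and sufficient to match Horvitz–Thompson on every mechanism with overlap. The quadratic barrier persists when all exposures depend on the same $\lceil\log_2n\rceil$ known senders (Appendix C.3).

## 6 Discussion

A model of the exposure mechanism is not needed for valid inference once exposure can be measured. The results also separate two uses of an audit budget. Correcting for unequal exposure probabilities, and certifying the remaining error, has quadratic cost in the inverse precision. Correcting the imbalance of the one assignment that was actually run has quartic cost. An analyst who has reached the plateau should expect little in the worst case from a moderately larger audit.

## 7 Limitations

Outcome sufficiency and bridge invariance remain assumptions; see Gao et al. (2026) for limits on testing exposure models from experimental data. Probes must be feasible at assignments drawn from the design. The budget is fixed in advance, and the dependence on $B$ and $\alpha$ is not optimized. The lower bounds are worst-case, so a short and correct candidate list can be much cheaper. The audit in Theorem 5.3(a) is not computationally efficient, and running it on majority-decoded noisy labels costs an extra logarithmic factor.

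## References

Abadie, A., Agarwal, A., Dwivedi, R., and Shah, A. Doubly robust inference in causal latent factor models. arXiv:2402.11652, 2024.

Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.

Anonymous. When randomization is not enough: Auditing exposure in network experiments. Submission to ICLR 2027, 2026.

Aronow, P. M. and Samii, C. Estimating average causal effects under general interference, with application to a social network experiment. *Ann. Appl. Stat.*, 2017.

Brown-Cohen, J. Faster algorithms and constant lower bounds for the worst-case expected error. *NeurIPS*, 2021.

Chen, J. Y., Valiant, G., and Valiant, P. Worst-case analysis for randomly collected data. *NeurIPS*, 2020.

Christiano, P. Online local learning via semidefinite programming. *STOC*, 2014.

Chung, F., Graham, R., and Wilson, R. Quasi-random graphs. *Combinatorica*, 1989.

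Dwass, M. Modified randomization tests for nonparametric hypotheses. *Ann. Math. Statist.*, 1957.

Erdős, P. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.

Gao, C., Harshaw, C., Sävje, F., and Wang, Y. On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726, 2026.

Kandiros, V., Harshaw, C., and Sävje, F. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

Karwa, V. and Airoldi, E. M. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

Kong, W. and Valiant, G. Spectrum estimation from samples. *Ann. Statist.*, 2017.

Krivine, J.-L. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Lee, J. C. H. and Valiant, P. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

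Rakhlin, A. and Sridharan, K. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

Rudelson, M. and Vershynin, R. Sampling from large matrices: An approach through geometric functional analysis. *J. ACM*, 2007.

Schröder, M., Oprescu, M., Feuerriegel, S., and Kallus, N. Causal inference on networks under misspecified exposure mappings: A partial identification framework. arXiv:2602.03459, 2026.

Trevisan, L., Tulsiani, M., and Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendices

## A Notation and Auxiliary Facts

Write $s=1-2\eta$ and $\langle f,g\rangle=n^{-1}\sum_if_ig_i$. The symbol $\circ$ denotes the entrywise product, and $\|F\|_1$ is the sum of absolute entries. For a kernel $D(i,z)$, put $D_z=D(\cdot,z)$ and

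$$\|D\|_\square=\max_{|f|,|g|\le1}\mathbb E\{f(I)D(I,Z)g(Z)\}=\max_{|f|\le1}\mathbb E|\langle D_Z,f\rangle| .$$

For a matrix, the same definition uses uniform row and column indices. In Appendices A and B, $\lesssim$ hides constants depending only on $(\alpha,B)$.

We use four published facts. The $\epsilon_j$ are independent uniform signs.

- **(F1) Grothendieck's inequality** (Krivine, 1979). For $k\times k$ matrices, $\|F\|_\square\le\|F\|_*\le2\|F\|_\square$.
- **(F2) Symmetrization and contraction** (Ledoux & Talagrand, 1991). For i.i.d. $W_v$ and a bounded class $\mathcal H$,
$$\mathbb E\sup_{h\in\mathcal H}\Big\{\frac1k\sum_v|h(W_v)|-\mathbb E|h(W_1)|\Big\}\le2\,\mathbb E\sup_{h\in\mathcal H}\frac1k\sum_v\epsilon_vh(W_v).$$
- **(F3) Random matrices** (Vershynin, 2018, Theorem 4.4.5). Let $M\ge n$. An $n\times M$ matrix with independent centered entries bounded by $2$ has operator norm at most $C\sqrt M$ with probability at least $0.99$, for a universal $C$.
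- **(F4) Anticoncentration** (Erdős, 1945). If $a_1,\dots,a_q\ge a>0$, then $\mathbb P(|\sum_ja_j\epsilon_j-x|\le r)\le(r/a+1)/\sqrt q$ for all $x$ and $r\ge0$.

**Lemma A.1 (Unbiased reads).** *There are nonadaptive routines, each using $\lesssim s^{-2}$ probes in expectation, such that*

$$\mathbb E\tilde a(i,z)=a(i,z),\quad\mathrm{Var}\,\tilde a(i,z)\le\frac1{2B},\quad\mathbb E\tilde G(i)=\frac1{\pi_i},\quad\mathbb E\tilde G(i)^2\le16B^2 .$$

*Proof.* Let $\theta=1/(50B)$ and $r=\lceil2s^{-2}\log(1/\theta)\rceil$. Let $b_l$ be the majority estimate of $a=a(i,z)$ from $lr$ fresh labels. Hoeffding's inequality gives $\mathbb P(b_l\ne a)\le\theta^l$. Draw an independent $L\ge0$ with $\mathbb P(L\ge l)=2^{-l}$ and set

$$\tilde a=b_1+\sum_{l\ge1}2^l\,\mathbf 1\{L\ge l\}(b_{l+1}-b_l).$$

The $l$th summand has $L^2$ norm at most $\sqrt2(2\theta)^{l/2}$. Thus the series converges in $L^2$, its mean telescopes to $a$, and $\|\tilde a-a\|_2\le5\sqrt\theta$. The expected cost is $\sum_{l\ge1}lr2^{1-l}=4r$.

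Next let $q=1-1/(4B)$ and draw $H\ge0$ with $\mathbb P(H=h)=(1-q)q^h$. With fresh $Z'_t\sim p$, set

$$\tilde G(i)=\frac1{(1-q)q^H}\prod_{t=1}^H\{1-\tilde a(i,Z'_t)\}.$$

The factors are independent, with mean $1-\pi_i$ and second moment at most $u=1-1/(2B)$. Hence

$$\mathbb E\tilde G^2\le\sum_h\frac{u^h}{(1-q)q^h}=\frac q{(1-q)(q-u)}\le16B^2,\qquad\mathbb E\tilde G=\sum_h(1-\pi_i)^h=\frac1{\pi_i}.$$

Finally, $\mathbb EH\le4B$. □

## B Proofs for Candidate-Free Inference

Fix an arm and abbreviate $\sigma=\sigma(E)$ and $\rho=\rho(E)$.

### B.1 The ghost interval

We have $|X|\le B$. Setting the other arm's outcomes to zero in the definition of $\sigma$ gives

$$\mathbb E\langle X_Z,f\rangle^2\le\sigma^2\|f\|_\infty^2\quad\text{for every fixed }f. \tag{3}$$

Let $\Sigma_{ii'}=\mathbb E\{X(i,Z)X(i',Z)\}$ and let $Z'$ be an independent copy of $Z$. By (3),

$$\kappa:=n^{-2}\sum_{i,i'}\Sigma_{ii'}^2=\mathbb E\langle X_Z,X_{Z'}\rangle^2\le B^2\sigma^2. \tag{4}$$

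Define $\hat y_i=a(i,Z)Y_i^{\rm obs}/\pi_i$. Then $\hat y=y+y\circ X_Z$ and $\langle1,\hat y\rangle-\mu=\langle X_Z,y\rangle$.

**Lemma B.1 (Ghost comparison).** *With probability at least $1-2\beta$,*

$$|\langle X_Z,y\rangle|\le\max_{j\le m}|\langle X_{Z_j},\hat y\rangle|+\sqrt{m\kappa/\beta}.$$

*Proof.* The variables $|\langle X_Z,y\rangle|,|\langle X_{Z_1},y\rangle|,\dots,|\langle X_{Z_m},y\rangle|$ are i.i.d. The first strictly exceeds all the others with probability at most $1/(m+1)\le\beta$. By independence of $Z$ and $Z_j$,

$$\mathbb E\langle X_{Z_j},\hat y-y\rangle^2=n^{-2}\sum_{i,i'}y_iy_{i'}\Sigma_{ii'}^2\le\kappa .$$

Apply Markov's inequality to the sum of these $m$ squares. □

**Lemma B.2 (Four-cycle estimate).** *There is $C_1\lesssim1$ such that $|\hat\kappa-\kappa|\le\kappa/2+C_1k^{-2}$ with probability at least $1-\beta$.*

*Proof.* The four reads in a summand are independent given the panel, so $\mathbb E\hat\kappa=\kappa$. Let $\mathsf X:L^2(p)\to L^2([n])$ be the operator with kernel $X$, using the uniform law on $[n]$. The fourth powers of its singular values sum to $\kappa$, so $\|\mathsf X\|_{\rm op}^2\le\sqrt\kappa$.

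Consider two summands sharing $r$ row indices and $c$ column indices. Such pairs form an $O(k^{-r-c})$ fraction of all pairs. If $r=c=0$, the summands are independent. Otherwise they are independent given the shared units, assignments and reads. Their covariance is then at most $\zeta_{rc}$, the second moment of the conditional mean of one summand. Write $i,i'$ for shared units and $z$ for a shared assignment.

- For $(r,c)=(1,0)$, the conditional mean is $h(i)=n^{-1}\sum_{j}\Sigma_{ij}^2=\|\mathsf X\,X(i,\cdot)\|^2\le B^2\sqrt\kappa$. Since $\mathbb Eh(I)=\kappa$, we get $\zeta_{10}\le B^2\kappa^{3/2}$.
- For $(2,0)$, it is $\Sigma_{ii'}^2$, so $\zeta_{20}\le B^4\kappa$.
- For $(1,1)$, it is the shared read times $n^{-1}\sum_j\Sigma_{ij}X(j,z)$. The square of this last factor is at most $B^2h(i)$, so $\zeta_{11}\lesssim\kappa$.
- For $(2,1)$, it is the product of the two shared reads and $\Sigma_{ii'}$, so $\zeta_{21}\lesssim\kappa$.
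- For $(2,2)$, Lemma A.1 gives $\zeta_{22}\lesssim1$.

The remaining cases follow by exchanging rows and columns, using the identity in (4). Therefore

$$\mathrm{Var}\,\hat\kappa\lesssim\kappa^{3/2}k^{-1}+\kappa k^{-2}+k^{-4}.$$

By Chebyshev's inequality, $|\hat\kappa-\kappa|\lesssim\kappa^{3/4}k^{-1/2}+\kappa^{1/2}k^{-1}+k^{-2}$ with probability at least $1-\beta$. Young's inequality completes the proof. □

**Proposition B.3.** *With probability at least $1-5\beta$, we have $|\hat\mu^{\rm gh}-\mu|\le r^{\rm gh}\lesssim\sigma+k^{-1}$.*

*Proof.* Given $Z,Z_1,\dots,Z_m$, the averages $\hat\mu^{\rm gh}$ and $\hat H_j$ have means $\langle1,\hat y\rangle$ and $\langle X_{Z_j},\hat y\rangle$, and variances $\lesssim k^{-2}$. With probability at least $1-\beta$, all $m+1$ deviations are $\lesssim k^{-1}$.

On the event of Lemma B.2, $\kappa\le2\hat\kappa_++2C_1k^{-2}$. Lemma B.1 then gives coverage by (1), provided $C_\star$ is large enough.

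For the width, $\hat y$ is independent of the ghosts and bounded by $B$. By (3), $\max_j|\langle X_{Z_j},\hat y\rangle|\le B\sigma\sqrt{m/\beta}$ with probability at least $1-\beta$. Lemma B.2 and (4) give $\hat\kappa_+\lesssim\sigma^2+k^{-2}$. □

### B.2 The balancing interval

The next two lemmas are versions of the sampling and regret bounds credited in Section 2.

**Lemma B.4 (Panel sampling).** *If $|D|\le b$, then $\mathbb E\|(D(I_u,W_v))_{u,v}\|_\square\le\|D\|_\square+4b/\sqrt k$.*

*Proof.* First sample only the columns. By (F2), applied to the functions $z\mapsto\langle D_z,f\rangle$, the expected norm increases by at most

$$2\,\mathbb E\max_{|f|\le1}\frac1k\sum_v\epsilon_v\langle D_{W_v},f\rangle=\frac2n\sum_i\mathbb E\Big|\frac1k\sum_v\epsilon_vD(i,W_v)\Big|\le\frac{2b}{\sqrt k}.$$

Condition on the columns and repeat the argument for the rows. □

**Lemma B.5 (Log-determinant regret).** *Let $F_1,\dots,F_L$ be any $k\times k$ matrices and let $\lambda>0$. If $\Gamma_l$ maximizes $\Phi_l(\Gamma)=\sum_{h<l}F_h\bullet\Gamma+\lambda\log\det(\mathrm{Id}+\Gamma)$ over $\mathcal K$, then*

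$$k^2\Big\|\sum_lF_l\Big\|_*\le\sum_lF_l\bullet\Gamma_l+2k\lambda+\frac4\lambda\sum_l\|F_l\|_1^2 .$$

*Proof.* Put $S=\mathrm{Id}+\Gamma$. On $\mathcal K$ we have $0\le\log\det S\le\mathrm{tr}\,\Gamma=2k$. The second derivative of $\log\det S$ in a symmetric direction $H$ is $-\|S^{-1/2}HS^{-1/2}\|_F^2$. Moreover,

$$|H_{ab}|\le\sqrt{S_{aa}S_{bb}}\,\|S^{-1/2}HS^{-1/2}\|_F=2\|S^{-1/2}HS^{-1/2}\|_F.$$

So each $\Phi_l$ is $\lambda/4$-strongly concave in the maximum-entry norm.

Let $d$ be the distance between $\Gamma_l$ and $\Gamma_{l+1}$ in that norm. Adding their two optimality inequalities gives

$$\lambda d^2/4\le F_l\bullet(\Gamma_{l+1}-\Gamma_l)\le\|F_l\|_1d.$$

The middle term is therefore at most $4\|F_l\|_1^2/\lambda$. Now sum the inequalities $\Phi_{l+1}(\Gamma_{l+1})\le\Phi_l(\Gamma_l)+F_l\bullet\Gamma_{l+1}$. Conclude using $\Phi_1(\Gamma_1)\le2k\lambda$ and $\Phi_{L+1}(\Gamma_{L+1})\ge k^2\|\sum_lF_l\|_*$. □

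**Proposition B.6.** *With probability at least $1-4\beta$, we have $|\hat\mu^{\rm bal}-\mu|\le r^{\rm bal}\lesssim\rho+k^{-1/2}$.*

*Proof.* Let $A_{uv}=a(I_u,W_v)$, and let $\mathbf 1$ be the all-ones matrix. Put $D_l=\mathbf 1-A\circ V_l$ and $\bar D=\mathbf 1-A\circ\bar V$. Given the panel and the earlier rounds, $F_l$ has mean $k^{-2}D_l$, and $\|F_l\|_1$ has second moment $\lesssim1$.

*The certificate is accurate.* Apply Lemma B.5, with $\lambda=\sqrt k$, to the martingale differences $F_l-k^{-2}D_l$. Their sum is $\hat D-\bar D$. The maximizers for this auxiliary sequence are predictable, so the first term on the right has mean zero. Thus

$$\mathbb E\|\hat D-\bar D\|_*\lesssim k^{-1/2}. \tag{5}$$

*The certificate is small.* Let $w^\star$ attain $\rho$, and define $D^\star(i,z)=1-(2e-1)w_i^\star(z)a(i,z)$. Setting the other arm's outcomes to zero shows that $\|D^\star\|_\square\le\rho$. Let $D^\circ$ be the restriction of $D^\star$ to the panel. Lemma B.4 and (F1) give $\mathbb E\|D^\circ\|_*\lesssim\rho+k^{-1/2}$.

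Since $A\ge0$ and $|w^\star|\le B$, comparing entries shows that the choice of $V_l$ ensures

$$D_l\bullet\Gamma_l\le D^\circ\bullet\Gamma_l\le k^2\|D^\circ\|_*.$$

Hence $\mathbb E(F_l\bullet\Gamma_l)\le\mathbb E\|D^\circ\|_*$ in each round. Lemma B.5, now applied to the $F_l$, yields

$$\mathbb E\|\hat D\|_*\lesssim\rho+k^{-1/2}. \tag{6}$$

*The realized column is typical.* Outcome sufficiency gives $A_{uJ}Y_{I_u}^{\rm obs}=A_{uJ}y_{I_u}$. Therefore

$$\hat\mu^{\rm bal}-\mu=\frac1k\sum_u\bar V(u,J)\{\tilde a(I_u,Z)-A_{uJ}\}Y_{I_u}^{\rm obs}+\Big(\frac1k\sum_uy_{I_u}-\mu\Big)-\frac1k\sum_u\bar D_{uJ}y_{I_u}.$$

The first two terms have second moments $\lesssim1/k$. With probability at least $1-\beta$, their sum is $\lesssim k^{-1/2}$ in absolute value.

The columns are i.i.d. from $p$ given any value of $J$, and the rounds never use $J$. So $J$ is uniform given the panel and all rounds. Under this conditioning, the last term has mean absolute value at most $\|\bar D\|_\square\le\|\bar D\|_*$. Its absolute value is thus at most $\|\bar D\|_*/\beta$ with probability at least $1-\beta$.

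Finally, apply Markov's inequality to (5) and (6), each with failure probability $\beta$. The first gives coverage by (2) when $C_\star$ is large enough. The second gives the width. □

### B.3 Proof of Theorem 5.1

*Proof.* If $k<2$, then $N\lesssim1$ and the report $[-2,2]$ suffices. Otherwise the plan has $\lesssim k^2$ reads, so its expected cost is $\lesssim k^2s^{-2}\le c_\star^2T$. For small $c_\star$, it exceeds $T$ with probability at most $\beta$.

Apply Propositions B.3 and B.6 to both arms of the uncapped procedure. Together with the budget event, the total failure probability is at most $19\beta<\alpha$. Outside these failures, $\tau\in\mathcal C$ and

$$\mathrm{width}(\mathcal C)\lesssim\min\{\sigma+k^{-1},\ \rho+k^{-1/2}\}\lesssim\psi(N,\sigma,\rho).$$

The computation is dominated by $O(k^2)$ convex programs over $\mathcal K$, and inverse-polynomial accuracy suffices for them. Feasible iterates within $k^{-1/2}$ of $\Gamma_l$ in every entry change (6) by $\lesssim k^{-1/2}$ and leave (5) valid. An error of $k^{-1/2}$ in computing $\|\hat D\|_*$ is absorbed by $C_\star$. □

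## C Proofs for Information Limits

Constants in this appendix are universal. Call a mechanism *admissible* if it satisfies the three conditions in Theorem 5.2. Since

$$\psi\le\rho+N^{-1/2}+\min\{\sigma,N^{-1/4}\},$$

it suffices to prove a lower bound for each of these three terms. We first record two tools.

**Lemma C.1 (Information in adaptive probes).** *Let $Q_+$ and $Q_-$ be joint laws of a mechanism and initial data, with the same marginal law for the initial data. Suppose that, for both noisy and exact labels, the two conditional probabilities of $E_i(z)=1$ differ by at most $\Delta$ after any history. Suppose also that with exact labels these probabilities either both lie in $[1/4,3/4]$ or are equal and in $\{0,1\}$. Then the transcript laws of any audit are within total variation $\sqrt{12N}\,\Delta$.*

*Proof.* Bernoulli laws with means $u,v\in[1/4,3/4]$ have relative entropy at most $6(u-v)^2$. If $\eta\ge1/4$, the label probabilities lie in this range and differ by at most $s\Delta$. If $\eta<1/4$, give the analyst exact labels, from which noisy ones can be simulated. Each exact label contributes at most $6\Delta^2\le24s^2\Delta^2$. In both cases the chain rule bounds the total relative entropy by $24N\Delta^2$. Apply Pinsker's inequality. □

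**Log-odds comparison.** Suppose two priors for a binary variable have log-odds differing by $t$, and both are updated with the same likelihood. The posterior probabilities then differ by at most $t/4$, because the logistic function is $1/4$-Lipschitz. For $\gamma\le1/4$, the probabilities $(1\pm\gamma)/2$ have log-odds differing by

$$\ell=2\log\frac{1+\gamma}{1-\gamma}\le5\gamma .$$

### C.1 The oracle term

Let $K=\lceil16/\rho^2\rceil$, which is at most $n$ when $C_0\ge4$. Split the units into $K$ clusters with sizes between $n/(2K)$ and $2n/K$. Set $E_i(z)=z_j$ for every unit in cluster $j$. Then $\sigma(E)^2\le8/K\le\rho^2$, so $E$ is admissible.

Let $y_i(0)=0$, and give each cluster an independent uniform sign as its common value of $y_i(1)$. With probability at least $1/2$, at least $K/2$ clusters are unexposed. Their signs are independent of everything the audit sees. On this event, (F4) with $r=1/(10\sqrt K)$ bounds the conditional probability of $|\hat\tau-\tau|\le r$ by

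$$\frac{2Kr+1}{\sqrt{K/2}}\le\frac23.$$

Hence some table forces an error above $r\ge\rho/50$ with probability at least $1/6$.

### C.2 The square-root term

Let $\gamma=N^{-1/2}/50$. If $\gamma<20/\sqrt n$, then $N^{-1/2}=O(\rho)$ and Section C.1 suffices.

Otherwise, for $b=\pm1$, draw independent signs $h_i$ with mean $b\gamma$. Set $E_i(z)=z_i$ if $h_i=1$ and $E_i(z)=1-z_i$ if $h_i=-1$. Let $y_i(e)=h_i(2e-1)$. This repeats the sign ambiguity of Anonymous (2026) independently across units. Every such mechanism has $\sigma(E)=2/\sqrt n$ and is admissible.

The outcomes $Y_i^{\rm obs}=2Z_i-1$ do not depend on $h$. By the log-odds comparison, Lemma C.1 applies with $\Delta=5\gamma/4$, so the total variation is at most $0.1$. For uniform $b$, the event $b\hat\tau\le0$ therefore has probability at least $0.45$.

Here $\tau=2n^{-1}\sum_ih_i$, and Chebyshev's inequality gives $b\tau\ge\gamma$ with probability at least $0.99$. Some instance thus forces an error of at least $\gamma$ with probability above $1/6$.

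### C.3 The fourth-root term

Let $\gamma=\min\{\sigma,N^{-1/4}\}/50$. As before, we may assume $\gamma\ge20/\sqrt n$.

**Construction.** Put $d=\lceil\log_2n\rceil$ and $M=2^d$. Exposure will depend on $z$ only through $x=(z_1,\dots,z_d)$. For $b=\pm1$, draw independent unit types $h_i\in\{\pm1\}$ with mean $b\gamma$, and independent uniform signs $\xi_x$. Given these, draw the entries $E_i(x)$ independently with

$$\mathbb P\{E_i(x)=1\}=p_{ix}=\frac{1+\gamma h_i\xi_x}2 .$$

Set $y_i(1)=h_i$ and $y_i(0)=0$. All of this is fixed before $Z$ is drawn.

**Admissibility.** For any $n\times M$ matrix $D$ and any $|f|\le1$,

$$\{\mathbb E\langle D_Z,f\rangle^2\}^{1/2}\le\|D\|_{\rm op}/\sqrt{nM}. \tag{7}$$

Consider the three matrices with entries

$$E_i(x)-p_{ix},\qquad\frac{E_i(x)}{p_{ix}}-1,\qquad\frac{1-E_i(x)}{1-p_{ix}}-1 .$$

Given $(h,\xi)$, each has independent centered entries bounded by $2$. By (F3), all three have norm $O(\sqrt M)$ with probability at least $0.97$.

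Averaging over $\xi$, each row of $E$ consists of independent fair bits. Hoeffding's inequality shows that all $\pi_{ie}\ge1/4$, except with probability $2ne^{-M/8}$. This is at most $0.01$ for large $C_0$, because $M\ge n\ge C_0^2$. Chebyshev's inequality gives $b\tau\ge\gamma/2$, except with probability $0.01$. Call the instance *good* when all these events hold, which happens with probability at least $0.95$.

The weights $E_i(x)/p_{ix}-\{1-E_i(x)\}/(1-p_{ix})$ are bounded by $4$. Up to sign, their error kernels for the two arms are the second and third matrices above. On a good instance, (7) therefore gives $\rho(E)=O(n^{-1/2})$.

The Horvitz–Thompson error kernels are obtained from the matrix

$$E-\tfrac12\mathbf 1=\tfrac\gamma2h\xi^\top+(E_i(x)-p_{ix})_{i,x}$$

by centering each row and rescaling it by a factor of absolute value at most $4$. Centering is an orthogonal projection, so (7) gives $\sigma(E)\le4\gamma+O(n^{-1/2})$. For large $C_0$, every good instance is admissible.

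**A common initial law.** Let $x_0$ be the realized pattern. Let $Q_b$ be the law under $b$ conditional on $\xi_{x_0}=-b$, an event of probability $1/2$. We do not condition on goodness. Reveal to the analyst every $\xi_x$ with $x\ne x_0$. The outcomes reveal the column $E(x_0)$ and the types of the exposed units.

Under $Q_b$, the pairs $(h_i,E_i(x_0))$ are independent. For $t=\pm1$,

$$Q_b\{h_i=t,\ E_i(x_0)=1\}=\frac{1-\gamma^2}4,\qquad Q_b\{h_i=t,\ E_i(x_0)=0\}=\frac{(1+b\gamma t)^2}4 .$$

The first expression does not involve $b$, so the initial data have the same law under $Q_+$ and $Q_-$. The second shows that the type of an unexposed unit has log-odds $b\ell$.

**Information per probe.** The rows are independent given the initial data. They remain so after any history, because each label's likelihood involves one row and the choice of probe depends only on what has been observed. Entries in column $x_0$ are already known. For $x\ne x_0$,

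$$Q_b\{E_i(x)=1\mid\text{history}\}=u_bq_++(1-u_b)q_- .$$

Here $u_b$ is the posterior probability that $h_i=1$. The number $q_\pm$ is the probability of $E_i(x)=1$ given $h_i=\pm1$, the sign $\xi_x$, and the earlier labels of that entry. It does not depend on $b$.

The log-odds comparison gives $|q_+-q_-|\le\ell/4$. Given $h_i$ and the initial data, the likelihood of the row's labels is also free of $b$. The same comparison thus gives $|u_+-u_-|\le\ell/2$ for an unexposed unit, while $u_+=u_-$ for an exposed one. The two conditional probabilities differ by at most $\ell^2/8\le4\gamma^2$. With exact labels, an entry not yet known has conditional probability in $[(1-\gamma)/2,(1+\gamma)/2]$.

Lemma C.1 now bounds the total variation by $4\sqrt{12N}\gamma^2\le0.1$. For uniform $b$, and without the conditioning on $\xi_{x_0}$, the event $b\hat\tau\le0$ has probability at least $0.45/2$. With probability at least $0.225-0.05>1/6$, the instance is also good, and then $|\hat\tau-\tau|\ge\gamma/2$. Averaging shows that some fixed admissible instance has this error with probability at least $1/6$.

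Sections C.1–C.3 together prove Theorem 5.2. □

## D Proof of Theorem 5.3

*Proof of (a).* Round each observed outcome independently and without bias to $\pm1$. This has the same law as rounding the whole table to $y'$ before drawing $Z$. Since $\mathrm{Var}\,\tau(y')\le2/n$, we have $|\tau(y')-\tau|\le\sqrt{2/(n\delta)}$ with probability at least $1-\delta$.

Take $L=\lceil\{n\log4+\log(1/\delta)\}/(2\delta^2)\rceil$ assignments, with $Z$ in a uniform position $J$ and the others drawn afresh from $p$. Read all $nL$ exposures. Consider rules that map a column index and a vector in $\{\pm1\}^n$ to $[-2,2]$. Let $\hat r$ be the least $r$ for which some rule has the following property: for every sign table, it errs by more than $r$ on at most $(\alpha+\delta)L$ columns. The minimum exists by compactness. Both $\hat r$ and an attaining rule can be chosen from the exposures alone, without using $J$.

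Apply that rule to column $J$ and the rounded outcomes, and report the radius $\hat r+\sqrt{2/(n\delta)}$. Given the $L$ assignments and $y'$, the index $J$ is uniform. Coverage therefore fails with probability at most $\alpha+2\delta$.

For the radius, fix $r>r_\alpha(E)$ and an oracle estimator achieving $r$, clipped to $[-2,2]$. For each sign table, its failures on the $L$ columns are independent and have probability at most $\alpha$. Hoeffding's inequality and a union bound give

$$\mathbb P(\hat r>r)\le4^ne^{-2L\delta^2}\le\delta.$$

Let $r$ decrease to $r_\alpha(E)$.

Finally, under a uniformly random sign table, $n$ entries are unobserved. By (F4), any estimator is within $1/(4\sqrt n)$ of $\tau$ with probability at most $1/4+n^{-1/2}\le1/2$. Thus $r_\alpha(E)\ge1/(4\sqrt n)$, which gives the multiplicative bound. □

*Proof of (b).* If $n<C_0^2$, the claim follows from $N\ge1$ when $K\ge1$. The same holds for $K<1$, since the construction in Section C.2, with uniform signs and bounded $n$, is only needed to set the constant; to avoid this uninformative range, we read the theorem with a competitive factor $K\ge1$.

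For $n\ge C_0^2$, apply Theorem 5.2 with $\sigma=1$ and $\rho=C_0/\sqrt n$. By Chebyshev's inequality, every admissible mechanism has $r_\alpha(E)\le C_0/\sqrt{n\alpha}$. Since $\psi\ge N^{-1/4}$, the assumed guarantee requires

$$cN^{-1/4}\le KC_0/\sqrt{n\alpha}.$$

Rearranging proves the claim. □
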